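# The Energy Cost of Linearity and of Short Blocks on the Symmetric Gaussian Broadcast Channel with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ozarow–Leung (OL) scheme for broadcasting two correlated Gaussian sources with feedback is simple for two reasons: it is linear, and it handles one source pair at a time. We ask how much energy each restriction costs by itself. The setting is the symmetric two-user channel with noiseless feedback, a common distortion target $D$, an expected energy constraint and unrestricted bandwidth. First, we find in closed form the exact energy-distortion tradeoff of codes with linear decoders, allowing any encoder and any block length. It is never below the optimum without feedback, and for correlated sources it is strictly below the energy of the OL scheme. Second, for arbitrary codes on blocks of $m$ source pairs, we show that the energy per pair exceeds the long-block optimum by order $\sqrt{\log(1/D)/m}$ when this quantity is large. No such loss occurs on a point-to-point link. The leading constant of the loss is found within a factor smaller than $\sqrt2$ in general, and exactly when the source correlation tends to one sufficiently fast.

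## I. Introduction

The energy-distortion tradeoff (EDT) of Jain et al. [1] is the least energy per source sample that meets a distortion target when channel uses are free. Murin, Kaspi, Dabora and Gündüz [2], [3] studied it for two correlated Gaussian sources and the Gaussian broadcast channel with feedback (GBCF). They gave a cut-set lower bound and three upper bounds. Two of the upper bounds come from separate source-channel coding (SSCC), and the third from the OL scheme [4]. They found the OL scheme to be close to the better SSCC scheme, and recommended it for its linearity and low latency.

That comparison is between particular schemes. It does not say how much energy *must* be spent to obtain linearity, or to obtain low latency. On a point-to-point link with feedback both are free, since the Schalkwijk–Kailath (SK) recursion [5], applied to a single sample, attains the optimal EDT [1]. This paper treats the two questions for the GBCF.

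Earlier work on linear codes concerns rates or specific designs. For independent noises, the linear-feedback capacity region follows from a duality with the multiple-access channel [6], and linear schemes with a message point are suboptimal for a common message [7]. For correlated sources, [8] analyzes the OL scheme, the linear quadratic Gaussian (LQG) scheme of [9], and a dynamic programming scheme. In [2], the EDTs of the last two were left open as intractable.

Earlier work on short blocks does not settle the second question either. With feedback and an expected cost constraint, point-to-point coding has no square-root penalty [10], [11]. For a common message over a discrete broadcast channel, such a penalty appears under stop feedback [12]. Full feedback removes it on the channels of [13], where the encoder can favor the lagging receiver by changing the input distribution.

***Main Contributions:*** All results are for the symmetric model of Section II.

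1. Theorem 1 gives the exact EDT of codes with linear decoders, for all parameter values. The converse allows nonlinear encoders and long blocks, while linear single-pair codes achieve the bound. Corollary 1 shows that these codes cannot beat the best code without feedback, and that the OL scheme is not optimal among them when the sources are correlated. It also proves the ordering of schemes observed numerically in [2].
2. Theorem 2 bounds the EDT of arbitrary codes with block length $m$, uniformly in $m$, the distortion and the source correlation. The loss from short blocks stays bounded if and only if $m$ grows at least in proportion to $\log(1/D)$. Its converse identifies a fluctuation between the two receivers that no use of feedback can remove. For a fixed source correlation, our upper and lower constants do not coincide.

Section II defines the problem, and Section III contains the theorems and their proofs. Section IV gives numerical values, and Section V concludes.

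***Notation:*** Vectors are boldface and matrices are sans-serif. Logarithms are natural, $t^\pm=\max(\pm t,0)$, and $\log^+t=(\log t)^+$. Constants implied by $O(\cdot)$ depend only on the noise correlation $\rho_z$.

## II. Problem Definition

The encoder observes $\mathbf S_1,\mathbf S_2\in\mathbb R^m$. Their coordinates form $m$ i.i.d. zero-mean Gaussian pairs with unit variances and correlation $\rho_s\in(-1,1)$. Receiver $i$ observes
$$Y_{i,k}=X_k+Z_{i,k},\qquad k=1,\dots,n,\quad i=1,2.$$
The noise pairs are i.i.d. zero-mean Gaussian with unit variances and correlation $\rho_z\in(-1,1)$, and are independent of the sources. The input $X_k$ is a function of the sources and of both receivers' past outputs. Receiver $i$ forms $\hat{\mathbf S}_i$ from its own outputs.

A $(D,E,m,n)$ code, with $0<D<1$, satisfies
$$\mathbb E\|\mathbf S_i-\hat{\mathbf S}_i\|^2\le mD\quad(i=1,2),\qquad \sum_{k=1}^n\mathbb EX_k^2\le mE .$$
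For source and noise variances $\sigma_s^2$ and $\sigma_z^2$, replace $D$ by $D/\sigma_s^2$ and multiply all energies by $\sigma_z^2$.

The EDT of a class of codes is the infimum of those $E$ for which the class contains a $(D+\epsilon,E+\epsilon,m,n)$ code for every $\epsilon>0$. The number $n$ is never restricted. We consider three classes:

- $E(D)$ is the EDT of all codes.
- $E_m(D)$ is the EDT of all codes with a given $m$. As in [2], latency is measured by $m$.
- $E_{\rm lin}(D)$ is the EDT of all codes in which each $\hat{\mathbf S}_i$ is linear in $(Y_{i,1},\dots,Y_{i,n})$.

A linear encoder makes all signals jointly Gaussian, so its optimal decoders are linear. Hence $E_{\rm lin}$ also lower bounds the energy of every linear encoder.

Changing the sign of $\mathbf S_2$ if necessary, we take the source correlation to be $\rho=|\rho_s|$. Put
$$a=1+\rho,\qquad b=1-\rho,\qquad \beta=\frac{1+\rho_z}{2}.$$
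We write $Z_{1,k}=Z_{+,k}+Z_{-,k}$ and $Z_{2,k}=Z_{+,k}-Z_{-,k}$. Here $Z_{+,k}$ and $Z_{-,k}$ are independent, with variances $\beta$ and $1-\beta$.

In this notation, the two SSCC bounds of [2] are
$$E_{\rm sep}^{(\rho_s)}(D)=\begin{cases}\log\frac{ab}{D^2},&D\le b,\\ \log\frac a{2D-b},&D>b,\end{cases}\qquad E_{\rm sep}^{(\rho_z)}(D)=2\log\frac1D .$$
With $s=2(1-D)/a$ and $D_{\rm th}=1-\rho/(3-2\beta)$, the OL bound of [2] is
$$E_{\rm OL}(D)=\begin{cases}-\frac1{2-\beta}\log\big(1-(2-\beta)s\big),&D\ge D_{\rm th},\\ E_{\rm OL}(D_{\rm th})+2\log\frac{D_{\rm th}}D,&D<D_{\rm th}.\end{cases}$$

The first of these, $E_{\rm sep}^{(\rho_s)}$, is the optimal EDT *without* feedback. Its scheme uses no feedback. Conversely, without feedback the two outputs have the same law given the sources. Receiver 1 can then run both decoders, so the point-to-point converse applies to the source pair.

## III. Bounds on $E_{\rm lin}(D)$ and $E_m(D)$

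### A. The Exact EDT with Linear Decoders

Let $\psi(z)=\beta\log z+(1-\beta)(z-1)$.

**Theorem 1.** *For all $\rho_s,\rho_z\in(-1,1)$ and $0<D<1$,*
$$E_{\rm lin}(D)=\min_{z\ge1}\Big\{2\log^+\frac{a/z+b}{2D}+\psi(z)\Big\}.\tag{1}$$
*This value is approached by codes with $m=1$ and a linear encoder.*

Differentiation gives the minimizer as $\min\{z_0,\ a/(2D-b)^+\}$, where $a/0=\infty$ and $z_0\ge1$ is the positive root of
$$\big(\beta+(1-\beta)z\big)(a+bz)=2a .$$

The proof uses two lemmas. The first optimizes the encoder for fixed decoders, and the second controls the remaining optimization over decoders.

Stack the sources into $\mathbf S\in\mathbb R^{2m}$, with covariance $\mathsf K$. Let $\mathsf J={\rm diag}(\mathsf I_m,-\mathsf I_m)$, and write $\tilde{\mathsf N}=\mathsf{JNJ}$ for any $2m\times2m$ matrix $\mathsf N$. Every pair of linear decoders has the form
$$\hat{\mathbf S}=\lambda\sum_{k=1}^n\big[\mathbf g_k(X_k+Z_{+,k})+\mathsf J\mathbf g_kZ_{-,k}\big],\tag{2}$$
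where $\mathbf g_k\in\mathbb R^{2m}$ and the scale $\lambda>0$ is ours to choose. Define $\mathsf N_k=\mathsf I+\sum_{j>k}\mathbf g_j\mathbf g_j^T$ and
$$A={\rm tr}(\mathsf N_0^{-1}\mathsf K),\qquad C=\sum_{k=1}^n\mathbf g_k^T\big[\beta\mathsf N_k^{-1}+(1-\beta)\tilde{\mathsf N}_k^{-1}\big]\mathbf g_k .$$

The next lemma rests on the completion of squares of LQG control, as in [9]. It is a source-coding counterpart of the duality in [6].

**Lemma 1.**

*(i) For any $\mathbf g_1,\dots,\mathbf g_n$, not all zero, some linear code has total energy $C$ and $\mathbb E\|\mathbf S-\hat{\mathbf S}\|^2=A$.*

*(ii) If a $(D,E,m,n)$ code with linear decoders exists and $D<D'<1$, then some $\mathbf g_1,\dots,\mathbf g_n$ have $A=2mD'$ and $C\le mE$.*

*Proof.* Set $\mathbf e_0=\mathbf S/\lambda$ and
$$\mathbf e_k=\mathbf e_{k-1}-\mathbf g_k(X_k+Z_{+,k})-\mathsf J\mathbf g_kZ_{-,k}.$$
Then $\mathbf S-\hat{\mathbf S}=\lambda\mathbf e_n$, and the encoder knows $\mathbf e_{k-1}$ at time $k$. By the Sherman–Morrison formula,
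$$x^2+(\mathbf e-\mathbf g_kx)^T\mathsf N_k^{-1}(\mathbf e-\mathbf g_kx)\ge\mathbf e^T\mathsf N_{k-1}^{-1}\mathbf e,$$
with equality at $x=\mathbf g_k^T\mathsf N_{k-1}^{-1}\mathbf e$. The noise at time $k$ is independent of $(\mathbf e_{k-1},X_k)$. Taking expectations and summing over $k$ therefore gives, for every encoder,
$$\sum_k\mathbb EX_k^2+\lambda^{-2}\,\mathbb E\|\mathbf S-\hat{\mathbf S}\|^2\ge C+\lambda^{-2}A.\tag{3}$$
Equality holds for $X_k=\mathbf g_k^T\mathsf N_{k-1}^{-1}\mathbf e_{k-1}$.

(i) Use this encoder. Separating the contributions of source and noise,
$$\sum_k\mathbb EX_k^2=\lambda^{-2}A_1+C_1,\qquad \mathbb E\|\mathbf e_n\|^2=\lambda^{-2}A_2+C_2,$$
where $A_1,A_2,C_1,C_2$ do not depend on $\lambda$. Equality in (3) for all $\lambda$ gives $A_1+A_2=A$ and $C_1+C_2=C$. The first nonzero $\mathbf g_k$ makes $A_1>0$, and the last makes $C_2>0$. The choice $\lambda^2=A_1/C_2$ yields energy $C$ and total distortion $A$.

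(ii) Keep the decoder coefficients $\mathbf h_k=\lambda\mathbf g_k$ fixed and vary $\lambda$. As $\lambda\to\infty$, $A\to2m$. As $\lambda\to0$, $A\to\mathbb E\|\mathsf P\mathbf S\|^2$, where $\mathsf P$ projects onto the orthogonal complement of the span of the $\mathbf h_k$. By (2), $\mathsf P\hat{\mathbf S}$ is a function of the $Z_{-,k}$ alone, so it is independent of $\mathbf S$. Hence
$$\mathbb E\|\mathsf P\mathbf S\|^2\le\mathbb E\|\mathbf S-\hat{\mathbf S}\|^2\le2mD.$$
By continuity some $\lambda$ gives $A=2mD'$, and (3) then gives $C\le mE$. ∎

Let $f(z)=z-1-\log z$ for $z\ge1$, and $f(z)=0$ for $0<z<1$. This function is continuously differentiable. For $\mathsf N\succ0$ define
$$\Psi(\mathsf N)=\log\det\mathsf N+\sum_jf(z_j),$$
where the $z_j$ are the eigenvalues of $\tilde{\mathsf N}^{-1}\mathsf N$.

**Lemma 2.** *For all $\mathsf N\succ0$ and all $\mathbf g$,*
$$\Psi(\mathsf N+\mathbf g\mathbf g^T)-\Psi(\mathsf N)\le\mathbf g^T\tilde{\mathsf N}^{-1}\mathbf g.$$

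*Proof.* The right side does not increase when $\mathsf N$ is replaced by $\mathsf N+t\mathbf g\mathbf g^T$ with $t\ge0$. It therefore suffices to show, at every $\mathsf N\succ0$, that the derivative $\dot\Psi$ in the direction $\mathbf g\mathbf g^T$ is at most $\mathbf g^T\tilde{\mathsf N}^{-1}\mathbf g$.

Take a basis with $\mathsf N\mathbf v_j=z_j\tilde{\mathsf N}\mathbf v_j$ and $\mathbf v_i^T\tilde{\mathsf N}\mathbf v_j=\delta_{ij}$. Then $\tilde{\mathsf N}^{-1}=\sum_j\mathbf v_j\mathbf v_j^T$ and $\mathsf N^{-1}=\sum_j\mathbf v_j\mathbf v_j^T/z_j$. Differentiating $\log\det\mathsf N$ and ${\rm tr}\,f(\tilde{\mathsf N}^{-1/2}\mathsf N\tilde{\mathsf N}^{-1/2})$ gives, for any such basis,
$$\dot\Psi=\sum_j\Big\{\frac{(\mathbf g^T\mathbf v_j)^2}{z_j}+f'(z_j)\big[(\mathbf g^T\mathbf v_j)^2-z_j(\mathbf g^T\mathsf J\mathbf v_j)^2\big]\Big\}.$$

The map $\mathbf v\mapsto\mathbf v'=\mathsf J\mathbf v/\sqrt z$ takes the eigenspace of $z$ onto that of $1/z$ and preserves the $\tilde{\mathsf N}$ inner product. We may thus arrange the basis vectors with eigenvalue different from $1$ in pairs $(\mathbf v,\mathbf v')$ with $z>1$. Put $p=(\mathbf g^T\mathbf v)^2$ and $q=(\mathbf g^T\mathbf v')^2$. The pair contributes
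$$\frac pz+zq+\Big(1-\frac1z\Big)(p-z^2q)=p+q-(z-1)^2q\le p+q.$$
A basis vector with $z_j=1$ contributes $(\mathbf g^T\mathbf v_j)^2$. Summing gives $\dot\Psi\le\mathbf g^T\tilde{\mathsf N}^{-1}\mathbf g$. ∎

*Proof of Theorem 1.*

*Converse.* Take the vectors of Lemma 1(ii). Apply Lemma 2 to each $\mathsf N_k$, together with $\log\det(\mathsf N+\mathbf g\mathbf g^T)-\log\det\mathsf N\le\mathbf g^T\mathsf N^{-1}\mathbf g$. Since $\mathsf N_n=\mathsf I$, the sum over $k$ telescopes to
$$C\ge\beta\log\det\mathsf N_0+(1-\beta)\Psi(\mathsf N_0).\tag{4}$$

Next, whiten the two diagonal blocks of $\mathsf N_0^{-1}$ and take a singular value decomposition of the off-diagonal block. This gives
$$\mathsf N_0^{-1}=\mathsf T\begin{bmatrix}\mathsf I&-\mathsf R\\-\mathsf R&\mathsf I\end{bmatrix}\mathsf T^T,\qquad \mathsf T={\rm diag}(\mathsf T_1,\mathsf T_2),$$
where $\mathsf R={\rm diag}(r_1,\dots,r_m)$ and $0\le r_j<1$. Since $\mathsf T$ commutes with $\mathsf J$, the eigenvalues of $\tilde{\mathsf N}_0^{-1}\mathsf N_0$ are $z_j=(1+r_j)/(1-r_j)$, $j=1,\dots,m$, and their reciprocals.

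Let $\mathbf p_j$ and $\mathbf q_j$ be the $j$th columns of $\mathsf T_1$ and $\mathsf T_2$, and define $w_j$ by $1/w_j=(1+r_j)\|\mathbf p_j\|\|\mathbf q_j\|$. We have
$$\mathsf I\succeq\mathsf N_0^{-1}\succeq\frac{1+r_j}2\begin{bmatrix}\mathbf p_j\\-\mathbf q_j\end{bmatrix}\begin{bmatrix}\mathbf p_j\\-\mathbf q_j\end{bmatrix}^T,$$
so $w_j\ge1$. Moreover,
$$A=\sum_j\big(\|\mathbf p_j\|^2+\|\mathbf q_j\|^2-2\rho r_j\mathbf p_j^T\mathbf q_j\big)\ge\sum_j2(1-\rho r_j)\|\mathbf p_j\|\|\mathbf q_j\|=\sum_j\frac{a/z_j+b}{w_j}.$$
Hadamard's inequality gives
$$\det\mathsf N_0^{-1}\le\prod_j\|\mathbf p_j\|^2\|\mathbf q_j\|^2(1-r_j^2)=\prod_j\frac1{w_j^2z_j}.$$
Hence (4) implies $C\ge\sum_j[2\log w_j+\psi(z_j)]$.

Let $z\ge1$ and $w\ge1$ be the geometric means of the $z_j$ and the $w_j$. By the arithmetic-geometric mean inequality,
$$2D'\ge\frac{a/z+b}{w},\qquad E\ge2\log w+\psi(z).$$
Thus $E$ is at least the right side of (1) evaluated at $D'$. That expression is continuous in the distortion, and the converse follows.

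*Achievability.* Let $m=1$, let $z$ be the minimizer in (1), and put $w=\max\{1,(a/z+b)/(2D)\}$. Take each $\mathbf g_k$ parallel to one of $\mathbf u_\pm=(1,\pm1)^T/\sqrt2$. Then $\mathsf N_k=x\,\mathbf u_+\mathbf u_+^T+y\,\mathbf u_-\mathbf u_-^T$, and the point $(x,y)$ climbs a staircase from $(1,1)$ as $k$ decreases from $n$.

Since $\mathsf J\mathbf u_\pm=\mathbf u_\mp$, a step of size $\delta$ in $x$ adds $\delta(\beta/x+(1-\beta)/y)$ to $C$. A step in $y$ adds the same expression with $x$ and $y$ exchanged. Let the staircase follow the diagonal to $(w,w)$ and then run horizontally to $(zw,w)$. Then $A=(a/z+b)/w\le2D$, and $C\to2\log w+\psi(z)$ as the steps shrink.

In the code of Lemma 1(i), the components $\mathbf u_+^T\mathbf e_k$ and $\mathbf u_-^T\mathbf e_k$ are independent for every $k$, by induction. Each receiver therefore has distortion $A/2\le D$. ∎

**Corollary 1.** *If $\rho_s\ne0$ and $0<D<1$, then*
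$$E_{\rm sep}^{(\rho_s)}(D)<E_{\rm lin}(D)<E_{\rm OL}(D)<E_{\rm sep}^{(\rho_z)}(D).$$
*If $\rho_s=0$, all four are equal.*

*Proof.* If $\rho=0$, then $z_0=1$ and all four equal $2\log(1/D)$. Let $\rho>0$.

Replacing $\psi(z)$ by $\log z$ in (1) gives the minimum $E_{\rm sep}^{(\rho_s)}(D)$, attained at $z=a/\max\{b,2D-b\}$. The objective in (1) has derivative $-\rho$ at $z=1$, so its minimizer exceeds $1$. Since $\psi(z)>\log z$ for $z>1$, the first inequality follows.

For $D\ge D_{\rm th}$, take $z=1/(1-s)$ in (1), which makes the first term vanish. By Bernoulli's inequality,
$$E_{\rm lin}(D)\le\sum_{k\ge1}\frac{s^k}k\big(1+(k-1)(1-\beta)\big)<\sum_{k\ge1}\frac{s^k}k(2-\beta)^{k-1}=E_{\rm OL}(D).$$
This extends to $D<D_{\rm th}$, because (1) gives $E_{\rm lin}(D)\le E_{\rm lin}(D_{\rm th})+2\log(D_{\rm th}/D)$.

Finally, for $D>D_{\rm th}$,
$$-E_{\rm OL}'(D)=\frac2{D+\rho-(3-2\beta)(1-D)}<\frac2D,$$
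while $-E_{\rm OL}'(D)=2/D$ for $D<D_{\rm th}$. Integrating from $D$ to $1$ gives the last inequality. ∎

*Remark 1.* With linear decoders, feedback never brings the energy below the no-feedback optimum, whatever the noise correlation. In particular, this holds for the LQG and dynamic programming schemes of [8].

### B. The EDT at Block Length $m$

Define
$$L=\log\frac1D,\qquad \ell=\log^+\frac{1-\rho_s^2}D,\qquad \theta=\frac L{L+\beta\ell},\qquad \kappa=2\sqrt{\frac{1-\rho_z}\pi}.$$
Since $\ell\le L$, we have $2/(3+\rho_z)\le\theta\le1$.

**Theorem 2.** *For each $\rho_z\in(-1,1)$ there is a constant $c$ with the following property. For all $m\ge1$, $\rho_s\in(-1,1)$ and $0<D<1$, with $x=L/m$,*
$$\kappa\sqrt{\theta x}-c(1+x^{1/4})\ \le\ E_m(D)-L-\beta\ell\ \le\ \kappa\sqrt x+c\big(1+\log(1+x)\big).\tag{5}$$

*Proof of the lower bound.* We start from the genie of Ozarow and Leung [4], who reveal one receiver's output to the other. There are two ways to do this, and they give equal bounds on the mean energy. We keep both bounds as statements about sample paths and subtract one from the other.

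*Step 1: Likelihood ratios.* Fix a $(D,E,m,n)$ code. Realize $Z_{\pm,k}$ as the unit-time increments of independent Brownian motions $B_\pm$ with variance rates $\beta$ and $1-\beta$. Put $B_1=B_++B_-$ and $B_2=B_+-B_-$. Let $X(t)=X_k$ on $(k-1,k]$, let $dY_i=X\,dt+dB_i$, and let $\bar Y=(Y_1+Y_2)/2$. Integrals, norms and inner products of processes are taken over $[0,n]$. Define
$$V_i(t)=\mathbb E[X(t)\mid\mathbf S_i,\ Y_i(u),u\le t],\qquad \Lambda_i=\int V_i\,dY_i-\tfrac12\|V_i\|^2 .$$

We use two standard facts [14, Sec. 7.4], applied conditionally on $\mathbf S_i$. Both hold because $\mathbb E\|X\|^2<\infty$.

- The innovation $\tilde B_i=Y_i-\int V_i\,dt$ is a standard Brownian motion in the filtration of $(\mathbf S_i,Y_i)$.
- The law of $Y_i$ given $\mathbf S_i$ has a density with respect to Wiener measure, and its value at $Y_i$ is $e^{\Lambda_i}$.

Let $Q$ be the law of $(B_1,B_2)$. Given $\mathbf S$, the pair $(Y_1,Y_2)$ has the positive $Q$-density
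$$\exp\Big\{\frac1\beta\Big(\int X\,d\bar Y-\tfrac12\|X\|^2\Big)\Big\}.$$
Let $G_i$ be the same expression with $V_i$ in place of $X$. It depends only on $(\mathbf S_i,Y_1,Y_2)$. For given $\mathbf S_i$ it is a stochastic exponential under $Q$, so $\int G_i\,dQ\le1$. The logarithm of the ratio of the true density to $G_i$ is
$$\Gamma_i=\frac1\beta\Big(\int(X-V_i)\,dB_++\tfrac12\|X-V_i\|^2\Big).$$
Expanding the definitions gives the identities
$$\begin{aligned}\Lambda_1+\beta\Gamma_1&=\tfrac12\|X\|^2+\int X\,dB_++\int V_1\,dB_-,\\ \Lambda_2+\beta\Gamma_2&=\tfrac12\|X\|^2+\int X\,dB_+-\int V_2\,dB_-.\end{aligned}\tag{6}$$

*Step 2: The distortion constraints.* Let $\phi$ be the $\mathcal N(0,D\mathsf I_m)$ density, and let $p$ denote source densities. Put
$$\jmath=\log\frac{\phi(\mathbf S_1-\hat{\mathbf S}_1)}{p(\mathbf S_1)},\qquad \jmath'=\log\frac{\phi(\mathbf S_2-\hat{\mathbf S}_2)}{p(\mathbf S_2\mid\mathbf S_1)}.$$
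Then $\mathbb Ee^{\jmath-\Lambda_1}\le1$: the densities cancel, and $\phi$ integrates to one over $\mathbf s_1$ for each output path. Likewise $\mathbb Ee^{\jmath'-\Gamma_1}\le1$: integrate $\phi$ over $\mathbf s_2$, and then $G_1$ against $Q$. In addition, $\mathbb Ee^{-\Gamma_1}\le1$.

Now $\jmath\ge mL/2-\|\mathbf S_1-\hat{\mathbf S}_1\|^2/(2D)$. If $\ell>0$, the corresponding bound holds for $\jmath'$ with $\ell$ in place of $L$. If $\ell=0$, we use $0$ in place of $\jmath'$. The same argument applies with the receivers exchanged. Since $t^-\le e^{-t}$,
$$\mathbb E\big(\Lambda_i-\tfrac{mL}2\big)^-\le1+\tfrac m2,\qquad \mathbb E\big(\Gamma_i-\tfrac{m\ell}2\big)^-\le1+\tfrac m2 .$$

Let $\Delta=\mathbb E\|X\|^2-m(L+\beta\ell)$ be the excess energy. Taking expectations in (6) and using $|t|=t+2t^-$ gives
$$\mathbb E\big|\Lambda_i-\tfrac{mL}2\big|+\beta\,\mathbb E\big|\Gamma_i-\tfrac{m\ell}2\big|\le\tfrac\Delta2+6m.\tag{7}$$
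Subtracting the two identities in (6) now yields
$$\Delta\ge\mathbb E|M|-12m,\qquad M=\int(V_1+V_2)\,dB_-.\tag{8}$$
In particular $\Delta\ge-12m$, which proves the lower bound for $x\le1$.

*Step 3: The encoder cannot make $M$ small.* Let $x>1$ and $T=mL$, so that $1\le m\le\sqrt T$. We may assume $\Delta\le\kappa\sqrt T$, since otherwise there is nothing to prove. Write $\xi\approx\eta$ when $\mathbb E|\xi-\eta|=O(\sqrt T)$.

We have $\mathbb E\|V_i\|^2\le\mathbb E\|X\|^2=O(T)$. By the Itô isometry, the stochastic integrals in (6) and in the next display are all $\approx0$. By (7), $\Lambda_i\approx T/2$ and $\beta\Gamma_i\approx\beta m\ell/2$. Then (6) gives $\|X\|^2\approx T/\theta$. The two expressions
$$\Lambda_i=\int V_i\,d\tilde B_i+\tfrac12\|V_i\|^2=\int V_i\,dB_i+\langle X,V_i\rangle-\tfrac12\|V_i\|^2$$
give first $\|V_i\|^2\approx T$ and then $\langle X,V_i\rangle\approx T$. Since $\|V_1+V_2-2\theta X\|^2\ge0$,
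$$\|V_1+V_2\|^2\ge4\theta\langle X,V_1+V_2\rangle-4\theta^2\|X\|^2\approx4\theta T.$$

The quadratic variation of $M$ is $\sigma=(1-\beta)\|V_1+V_2\|^2$. With $q=4(1-\beta)\theta T$, we have shown that $\mathbb E(q-\sigma)^+=O(\sqrt T)$. By the Dambis–Dubins–Schwarz theorem [15, Ch. V], $M=W(\sigma)$ for a standard Brownian motion $W$, and $\sigma$ is a stopping time of finite mean. Optional stopping gives
$$\mathbb E|M|\ge\mathbb E|W(\sigma\wedge q)|\ge\mathbb E|W(q)|-\sqrt{\mathbb E(q-\sigma)^+}\ge\sqrt{2q/\pi}-O(T^{1/4}).$$
Here $\sqrt{2q/\pi}=\kappa\sqrt{\theta T}$. Insert this into (8), divide by $m$, and use $T^{1/4}/m\le x^{1/4}$. The resulting bound is continuous in $D$, so it passes to $E_m(D)$. ∎

For the upper bound we need a code that delivers one message to both receivers. It combines sequential threshold decoding [10], [12] with a rare high-energy correction, as in [7].

**Lemma 3.** *Let a message $I$ take $N$ values and have entropy $H$. Let $0<\varepsilon<1$ and $\gamma=\log\log(N/\varepsilon)\ge1$. Some finite-length feedback code delivers $I$ to both receivers with expected energy at most*
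$$2H+\kappa\sqrt{2H}+O(\gamma).$$
*For every value of $I$, each receiver errs with probability at most $\varepsilon$.*

*Proof.* A round consists of $N$ channel uses, one for each message value. In an active round the encoder sends $1$ in slot $I$ and $0$ elsewhere. In an inactive round it is silent.

For each value $u$, a receiver keeps a score, which is the sum over rounds of (its output in slot $u$) $-\tfrac12$. Its tentative decision is the first $u$ whose score reaches $h_u=\gamma-\log\Pr[I=u]$. The encoder stays active until the true score has reached its threshold at both receivers, or until $n_0$ rounds have passed. Choose $n_0$ so that the latter has probability at most $e^{-\gamma}$.

For $u\ne I$, the exponential of the score is a martingale of mean one. That score therefore reaches $h_u$ with probability at most $e^{-h_u}$. Hence some tentative decision is wrong or missing with probability at most $3e^{-\gamma}$.

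In that event, which the encoder sees through the feedback, it sends amplitude $\alpha=\sqrt{8\log(N/\varepsilon)}$ in slot $I$ of one final round. Otherwise it is silent in that round. A receiver that sees a final-round output above $\alpha/2$ switches to that slot. Given everything earlier, it errs with probability at most $Ne^{-\alpha^2/8}=\varepsilon$. The final round has expected energy at most $3e^{-\gamma}\alpha^2=24$.

It remains to count the active rounds. Fix $I$ and put $h=h_I$. If the encoder never stopped, the true scores would be $R_t+F_t$ and $R_t-F_t$. Here $R$ and $F$ are independent random walks with steps $\mathcal N(\tfrac12,\beta)$ and $\mathcal N(0,1-\beta)$. Let $\tau_1,\tau_2,\bar\tau$ be the first times at which $R+F$, $R-F$ and $R$ reach $h$. Then $\tau=\min(\tau_1,\tau_2)\le\bar\tau$.

Lorden's inequality [16] states that a random walk with i.i.d. steps $\xi$ of positive mean overshoots any nonnegative level by at most $\mathbb E(\xi^+)^2/\mathbb E\xi$ on average. For our three walks this is at most $5/2$. By Wald's identity, each of them climbs a distance $d$ in mean time at most $2d+5$.

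At time $\tau$ the leading score is $R_\tau+|F_\tau|$. Its excess over $h$ is one of two overshoots, so it has mean at most $5$. Thus
$$\mathbb E\tau=2\,\mathbb ER_\tau\le2h+10-2\,\mathbb E|F_\tau|.$$
The other score is then at most $2|F_\tau|$ below $h$, so
$$\mathbb E\max(\tau_1,\tau_2)\le\mathbb E\tau+4\,\mathbb E|F_\tau|+5\le2h+2\,\mathbb E|F_\tau|+15 .$$
By optional stopping and the independence of $F$ and $\bar\tau$,
$$2\,\mathbb E|F_\tau|\le2\,\mathbb E|F_{\bar\tau}|=\kappa\,\mathbb E\sqrt{\bar\tau}\le\kappa\sqrt{2h+5}.$$
Averaging over $I$, with $\mathbb Eh_I=H+\gamma$ and Jensen's inequality, completes the proof. ∎

*Proof of the upper bound in Theorem 2.* Using feedback to create one update that serves both receivers is a familiar idea [17]. Here a linear phase leaves the two receivers missing almost the same number, and Lemma 3 then delivers that number.

*Phase 1.* For each source pair $(S_1,S_2)$, run the SK recursion on $\xi_0=S_1-S_2$, directed at the averaged output $\bar Y_k=X_k+Z_{+,k}$, which neither receiver observes. That is, send $\xi_{k-1}$ scaled to power $P$, and put
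$$\xi_k=\xi_{k-1}-c_k\bar Y_k,\qquad c_k\bar Y_k=\mathbb E[\xi_{k-1}\mid\bar Y_k].$$
Each step divides the variance by $1+P/\beta$. Stop as soon as the variance is at most $D$, and call the residual $\xi$. Since ${\rm Var}\,\xi_0=2b\le2(1-\rho^2)$, the energy per pair is at most $\beta\ell+1$ for small enough $P$. The variance decrements are $c_k^2(P+\beta)$, so $\sum_kc_k^2\le2/\beta$.

Receiver $i$ knows $U_i=\frac12\sum_kc_kY_{i,k}$, and $S_1-S_2=U_1+U_2+\xi$. Put $U=\frac12(S_1+S_2-U_1+U_2)$, which the encoder knows. Then
$$S_1=U+U_1+\xi/2,\qquad S_2=U-U_2-\xi/2.\tag{9}$$
Also $U=\frac12(S_1+S_2)-\frac12\sum_kc_kZ_{-,k}$. So $U$ is zero-mean Gaussian, with variance at most $1+\frac{1-\beta}{2\beta}\le\frac1\beta$.

*Phase 2.* Let $\delta=\sqrt D/4$ and $\nu=\lceil16/(\beta D)\rceil$. Round $U$ to the nearest point $j\delta$ with $j$ an integer and $|j|\le\nu$. The rounding error is at most
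$$\frac\delta2+(|U|-\nu\delta)^+\le\frac\delta2+\frac{U^2}{4\nu\delta},$$
so its root mean square is at most $\sqrt D/4$. The integer $j$ has second moment $O(1/D)$. Its entropy is therefore at most $\frac12\log\big(2\pi e(\mathbb Ej^2+\frac1{12})\big)\le L/2+O(1)$.

Send the $m$ integers as a single message by Lemma 3, with $N=(2\nu+1)^m$ and $\varepsilon=1/(4\nu^2)$. Decoding errors add at most $2\nu\delta\sqrt\varepsilon=\sqrt D/4$ to the root mean square error of each coordinate. Each receiver substitutes its estimate of $U$ into (9) and omits $\xi$. Its root mean square error is at most $\sqrt D(\frac12+\frac14+\frac14)=\sqrt D$.

Here $2H\le mL+O(m)$ and $\gamma=O(1+\log m+\log(1+L))$. Add the energies of the two phases and divide by $m$. Since $\log(1+L)\le m\log(1+x)$, the upper bound in (5) follows. ∎

**Corollary 2.** *Fix $\rho_z$, and let $(m,D,\rho_s)$ vary along any sequence.*

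*(i) The loss $E_m(D)-E(D)$ is bounded if and only if $L/m$ is bounded.*

*(ii) If $L/m\to\infty$, then*
$$\sqrt{\frac2{3+\rho_z}}-o(1)\ \le\ \frac{E_m(D)-E(D)}{\kappa\sqrt{L/m}}\ \le\ 1+o(1).$$

*(iii) If in addition $\ell=o(L)$, which holds for example when $1-\rho_s^2=O(D)$, then*
$$E_m(D)-E(D)\sim2\sqrt{\frac{(1-\rho_z)\log(1/D)}{\pi m}} .$$

*Proof.* By (8), $E(D)\ge L+\beta\ell-12$. Letting $m\to\infty$ in (5) gives $E(D)\le L+\beta\ell+c$. So (5) holds for $E_m(D)-E(D)$ with a larger constant. The three claims follow, since $\theta\ge2/(3+\rho_z)$ always and $\theta\to1$ when $\ell=o(L)$. ∎

*Remark 2.* Inequality (8) explains why full feedback does not remove the square-root term here, although it does in [13]. The difference between the two sides of the genie argument is the martingale $M$, and no choice of input gives it a drift. Step 3 shows that an efficient code cannot make its quadratic variation small either.

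*Remark 3.* Fix $\rho_s$ and $\rho_z$, and let $D\to0$. The two theorems give
$$E_{\rm lin}(D)=2L+o(\sqrt L),\qquad E_1(D)=\frac{3+\rho_z}2\,L+\Theta(\sqrt L).$$
Linearity thus costs the factor $4/(3+\rho_z)$, while single-pair operation costs only a lower-order term. All three schemes of [2], [3] need energy asymptotic to $2L$. For small $D$, the single-pair code above therefore outperforms each of them, including the two that use long blocks.

## IV. Numerical Results

Table I evaluates (1) and the bounds of [2] at $D=0.1$. The first and last rows use correlation pairs plotted in [2].

**Table I.** Energy per source pair at $D=0.1$.

| $\rho_s$ | $\rho_z$ | $E_{\rm sep}^{(\rho_s)}$ | $E_{\rm lin}$ | $E_{\rm OL}$ | $E_{\rm sep}^{(\rho_z)}$ |
|---|---|---|---|---|---|
| 0.9 | 0.5 | 2.94 | 3.90 | 4.02 | 4.61 |
| 0.9 | 0 | 2.94 | 4.13 | 4.24 | 4.61 |
| 0.8 | −0.9 | 3.58 | 4.37 | 4.43 | 4.61 |

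In these cases the best linear code saves about one to three percent of the OL energy. Most of the gap between the OL scheme and the better SSCC scheme is thus unavoidable with linear decoders, however long the block.

For independent noises, a fixed $\rho_s$ and $m=1$, Corollary 2 places the loss from short blocks asymptotically between $0.92\sqrt L$ and $1.13\sqrt L$. The loss from linearity in the same setting is asymptotic to $L/2$.

## V. Conclusions

On the symmetric two-user GBCF, linearity and low latency each cost energy, in very different amounts. With linear decoders the EDT is exactly (1). Longer blocks and nonlinear encoders do not improve it, and it never falls below the no-feedback optimum. With arbitrary codes, blocks of $m$ pairs incur a loss of order $\sqrt{\log(1/D)/m}$ once this quantity is large.

We determined the leading constant of this loss only in the high-correlation regime of Corollary 2(iii). For a fixed source correlation our bounds differ by the factor $\sqrt{(3+\rho_z)/2}$, and the exact constant remains open.
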